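# Tracking Time-Varying Functions in Reproducing Kernel Hilbert Space With Non-Stationary Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well a time-varying function in a reproducing kernel Hilbert space (RKHS) can be tracked from dependent, non-stationary inputs whose conditional auto-covariance operators have a compact lower bound $R$. For bounded targets that move by at most $\delta$ per step, we give a recursive algorithm whose error has the minimax order at every instant after a transient. This order is the parametric $\delta^{2/3}$ exactly when the eigenvalues of $R$ satisfy $\sum_j(\mu_j/j)^{1/3}<\infty$. For random-walk targets with increment covariance $Q$, we extend Guo's stability theorem for the Riccati equation of the Kalman filter to infinite dimensions. In the RKHS norm the criterion is that $\Pi R\Pi=Q$ have a positive trace-class solution, as for i.i.d. data. In the prediction norm, non-stationarity can make every estimator unstable. If the auto-covariance operators lie between $R$ and $\kappa R$, the threshold occurs when the mass of $Q$ on the eigenvalues of $R$ below $\mu$ is $\exp(-A\sqrt{\ln(1/\mu)})$. For rapidly decaying eigenvalues, the critical constant in the worst case is $A=\sqrt{8\ln((1+\kappa)^2/(4\kappa))}$.

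## I. Introduction

Recursive learning matters most when the relation between inputs and outputs keeps changing. The inputs are then rarely stationary, and they may be generated by feedback. In finite dimensions, persistence of excitation (PE) is the hypothesis that replaces stationarity. We ask how far it does so when the unknown is a function.

### I.1 Online learning in RKHS with non-i.i.d. data

Tarrès and Yao [1] analyzed online regularized learning with i.i.d. data. Smale and Zhou [2] allowed a convergent sequence of input distributions, and Giaretta et al. [3] studied kernel ridge regression with freely varying input densities. Chen, Li and Zhang [4] introduced the *RKHS persistence of excitation* condition. They proved that it gives consistency when the random Tikhonov regularization path varies slowly. All these works concern a fixed function, and [4] leaves time-varying models open.

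### I.2 Kernel methods for time-varying functions

Kalman-type recursions are a standard tool for time-varying kernel regression [5], [6]. Raj et al. [7] bounded the cumulative prediction error of restarted kernel forecasters. Brock and Nagler [8] studied weighted risk minimization under distribution drift. A restart schedule or a weight sequence gives all components of the function the same memory. Also, a cumulative bound does not control the error at a given instant. Both distinctions matter below.

### I.3 Finite-dimensional tracking with non-i.i.d. data

Guo [9] introduced the conditional PE condition. He proved that it keeps the random Riccati equation of the Kalman filter bounded in moments, without stationarity or independence. Guo and Ljung [10] obtained first-order formulas for the tracking error under weak dependence, and Ravikanth and Meyn [11] obtained lower bounds for all estimators. The stability proofs use the dimension and the smallest eigenvalue of the excitation matrix. In an RKHS the dimension is infinite and the eigenvalues tend to zero.

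### I.4 Main contributions

We treat two standard models of time variation.

*Bounded variations.* We find the minimax order of the tracking error as an explicit function of the spectrum of $R$, and attain it under PE alone (Theorem 4.1). Each spectral block receives its own memory. For Sobolev kernels the rate is polynomially better than the usual single-window rate, even with i.i.d. inputs.

*Random walk, RKHS norm.* We prove a dimension-free version of Guo's bound, with a necessary and sufficient condition and the exact first-order constant (Theorem 4.2).

*Random walk, prediction norm.* Here PE no longer replaces stationarity. Every trace-class $Q$ can be tracked from stationary PE inputs. Yet for some such $Q$ there are independent inputs, with covariances within an arbitrarily small relative error of $R$, from which no estimator has bounded error. We locate the threshold at which this happens (Theorems 4.3 and 4.4).

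Section II states the model and Section III the algorithms. Section IV contains the main results, and Section V specializes them to independent data. Section VI concludes. The proofs are in the appendices.

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of the RKHS $\mathscr H_K$. We put $K_x=K(\cdot,x)$ and $(f\otimes f)g=\langle f,g\rangle f$. The operator order is $\preceq$, and $\|\xi\|_2=(\mathbb E\xi^2)^{1/2}$. The relation $a\asymp b$ means that $a/b$ lies between two positive constants. Constants $C$ may change from line to line.

## II. Statistical learning model in RKHS

The observations and the unknown functions satisfy
$$
y_k=f_k^\star(x_k)+v_k,\qquad f_{k+1}^\star=f_k^\star+w_k,\qquad k\ge0 .
$$
The first assumption is in force throughout.

**Assumption 2.1.** The space $\mathscr H_K$ is separable and infinite-dimensional, $x\mapsto K_x$ is measurable, and $K(x,x)\le1$. The pairs $(x_k,v_k)$ are adapted to a filtration $\{\mathcal F_k\}$. For some $\sigma>0$,
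$$
\mathbb E[v_k|\mathcal F_{k-1},x_k]=0,\qquad \mathbb E[v_k^2|\mathcal F_{k-1},x_k]\le\sigma^2 .
$$

The next two assumptions are alternatives.

**Assumption 2.2 (bounded variations).** Almost surely, $\|f_k^\star\|\le B$ and $\|w_k\|\le\delta$ for all $k$, where $0<\delta\le B/3$. The target may otherwise depend on the data in any way.

**Assumption 2.3 (random walk).** We have $f_0^\star=0$. The $w_k$ are i.i.d. $N(0,Q)$ with $Q\ne0$ of trace class, and the $v_k$ are i.i.d. $N(0,\sigma^2)$. Each $x_k$ is a function of the earlier data and of auxiliary randomness. The increments, the noises and the auxiliary randomness are independent.

For an integer $h\ge1$, put
$$
H_k=K_{x_k}\otimes K_{x_k},\qquad \bar H_k=\sum_{i=k}^{k+h-1}H_i,\qquad T_k=h^{-1}\mathbb E[\bar H_k|\mathcal F_{k-1}] .
$$

**Definition 2.1.** Let $R$ be a deterministic, strictly positive, compact operator. The inputs satisfy the *RKHS PE condition* if $T_k\succeq R$ a.s. for all $k$. They satisfy it *with ratio $\kappa$* if also $T_k\preceq\kappa R$ a.s.

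The first condition is that of [4], with a deterministic lower bound normalized by $h$. It forces $\operatorname{tr}R\le1$, which we always assume. Let $\mu_1\ge\mu_2\ge\cdots>0$ be the eigenvalues of $R$, with orthonormal eigenvectors $e_j$.

We call $\|f\|_R=\langle f,Rf\rangle^{1/2}$ the *prediction norm*. It is the $L^2(\gamma)$ norm when $R=\int K_x\otimes K_x\,d\gamma$.

The *linear kernel* is $K(x,x')=\langle x,x'\rangle$ on the unit ball of $\ell^2$. It gives the regression model of [9] with infinitely many parameters.

## III. Online tracking algorithms in RKHS

### III.1 An algorithm with several memories

For $\varsigma>0$ and $l\ge0$, define
$$
\eta_l=\Big(\frac{\delta^2\mu_{2^l}}{2^l\varsigma^2}\Big)^{1/3},\qquad
\mathcal E(\varsigma)=\min_{L\ge0}\Big\{(\varsigma^2\delta)^{2/3}\sum_{l<L}(4^l\mu_{2^l})^{1/3}+B^2\mu_{2^L}\Big\}. \tag{1}
$$
The contribution of the index $l$ to the sum equals
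$$
2^l\varsigma^2\eta_l=\mu_{2^l}\delta^2/\eta_l^2 . \tag{2}
$$
This exceeds $B^2\mu_{2^l}$ when $\eta_l<\delta/B$. Hence the minimum is attained, and a minimizer $L$ has $\eta_l\ge\delta/B$ for all $l<L$.

Take $\varsigma^2=\sigma^2+B^2$ and a minimizer $L$. Then every $\eta_l\le1/2$. For $l<L$ and $2^l\le j<2^{l+1}$, start from $\psi_{j,0}=0$ and $\theta_{j,0}=0$, and compute
$$
\begin{aligned}
\psi_{j,k+1}&=(1-\eta_l)\big(\psi_{j,k}-\psi_{j,k}(x_k)K_{x_k}\big)+\eta_le_j,\\
\theta_{j,k+1}&=(1-\eta_l)\big(\theta_{j,k}+\psi_{j,k}(x_k)y_k\big).
\end{aligned} \tag{3}
$$
The output is $f_k=\sum_{j<2^L}\theta_{j,k}e_j$.

**Remark 3.1.** The function $e_j-\psi_{j,k}$ follows the regularized algorithm of [4], run on the artificial labels $e_j(x_k)$. Its residuals $\psi_{j,k}(x_k)$ serve as weights for the real outputs. The idea of building weights forward in time, so that the noise remains a martingale, is taken from Deshpande et al. [12]. Algorithm (3) uses $R$, $B$, $\delta$ and $\sigma$, but not the law of the inputs.

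### III.2 The Kalman filter

Start from $f_0=0$ and $P_0=0$, and compute
$$
f_{k+1}=f_k+\frac{(y_k-f_k(x_k))P_kK_{x_k}}{\sigma^2+\langle K_{x_k},P_kK_{x_k}\rangle},\qquad
P_{k+1}=P_k-\frac{P_kH_kP_k}{\sigma^2+\langle K_{x_k},P_kK_{x_k}\rangle}+Q . \tag{4}
$$
Under Assumption 2.3, Gaussian conditioning shows that $f_k$ and $P_k$ are the mean and covariance of $f_k^\star$ given the data before instant $k$. Therefore
$$
\mathbb E\|f_k-f_k^\star\|^2=\mathbb E\operatorname{tr}P_k,\qquad
\mathbb E\|f_k-f_k^\star\|_R^2=\mathbb E\operatorname{tr}(RP_k),
$$
and no estimator based on these data does better. Lower bounds for $P_k$ thus apply to every algorithm. The sequence $P_k$ depends only on the inputs.

## IV. Tracking error and stability analysis

### IV.1 The minimax error under bounded variations

**Theorem 4.1.** (i) Under Assumption 2.2 and the RKHS PE condition, algorithm (3) satisfies, for every $n$,
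$$
\mathbb E\|f_n-f_n^\star\|_R^2\le C_h\Big(\mathcal E\big(\sqrt{\sigma^2+B^2}\big)+B^2e^{-2n\delta/B}\Big),
$$
where $C_h$ depends only on $h$.

(ii) Fix any input process with $\mathbb EH_k\preceq\kappa R$ for all $k$, where $\kappa\ge1$. Let the noises be i.i.d. $N(0,\sigma^2)$ and independent of it. For every $n$ and every estimator $\hat f_n$ based on the data before instant $n$, some deterministic target satisfying Assumption 2.2 gives
$$
\mathbb E\|\hat f_n-f_n^\star\|_R^2\ge c\,\mathcal E(\sigma)/\kappa,
$$
where $c>0$ is an absolute constant.

*Proof.* See Appendix A.

**Remark 4.1.** The two values of $\mathcal E$ differ by at most a factor $(1+B^2/\sigma^2)^{2/3}$. For fixed $B$ and $\sigma$, the bounds therefore match for every spectrum. By Cauchy condensation, $\mathcal E\asymp\delta^{2/3}$ as $\delta\to0$ if and only if $\sum_j(\mu_j/j)^{1/3}<\infty$. A whole function is then tracked at the rate of a single scalar. A related effect is known in regression on tensor product spaces [13]. Unlike [4], the theorem needs no slow variation of the input law or of a regularization path.

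### IV.2 Stability of the Kalman filter in the RKHS norm

The equation $\Pi R\Pi=Q$ has at most one bounded positive solution, because it forces $R^{1/2}\Pi R^{1/2}=(R^{1/2}QR^{1/2})^{1/2}$. Put $\tau=\operatorname{tr}\Pi$, with $\tau=\infty$ if there is no solution. If $Qe_j=q_je_j$, then $\tau=\sum_j\sqrt{q_j/\mu_j}$.

**Theorem 4.2.** (i) If the RKHS PE condition holds and $\tau<\infty$, then for all $k$,
$$
\mathbb EP_k\preceq(\sigma+4h\tau)\Pi+3hQ,\qquad \mathbb E\operatorname{tr}P_k\le\sigma\tau+7h\tau^2 .
$$

(ii) If $\mathbb EH_k\preceq\kappa R$ for all $k$, then $\liminf_k\mathbb E\operatorname{tr}P_k\ge\sigma\tau/\sqrt\kappa$.

In particular, for any inputs satisfying the PE condition with a finite ratio, $\sup_k\mathbb E\operatorname{tr}P_k<\infty$ if and only if $\tau<\infty$.

*Proof.* See Appendix B.

**Remark 4.2.** The operator $\sigma\Pi$ is the classical small-drift approximation of the error covariance for stationary regressors (see [10]). Part (ii) is a Bayesian Cramér–Rao argument, in the spirit of [11]. Part (i) shows that the approximation is an upper bound to first order under PE alone, with no mixing and no dependence on the dimension. If $R$ is the covariance operator of an input distribution, then i.i.d. sampling from that distribution is, to first order, the least favorable PE stream.

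### IV.3 Stability in the prediction norm

The condition $\tau<\infty$ requires very smooth increments. For stationary inputs, prediction requires no extra smoothness.

**Proposition 4.1.** Under the RKHS PE condition, the averages $n^{-1}\sum_{k<n}\mathbb E\operatorname{tr}(RP_k)$ are bounded for every trace-class $Q$. If the inputs are also stationary, then $\sup_k\mathbb E\operatorname{tr}(RP_k)<\infty$.

*Proof.* See Appendix C.

Without stationarity the error can have bursts of unbounded height. The following condition and constant decide whether they occur:
$$
\sum_{j:\,\mu_j\le\mu}\langle Qe_j,e_j\rangle=O\Big(e^{-A\sqrt{\ln(1/\mu)}}\Big)\quad(\mu\to0),\qquad
A_\kappa=\sqrt{8\ln\frac{(1+\kappa)^2}{4\kappa}} . \tag{5}
$$

**Theorem 4.3.** Let $1<\kappa<\infty$.

(i) Let $\operatorname{tr}R^s<\infty$ for some $s\in(0,1]$; the value $s=1$ is always allowed. Suppose that (5) holds with $A>A_\kappa(2-\sqrt{1-s})^{1/2}$. Then $\mathbb E\operatorname{tr}(RP_k)$ is bounded uniformly over $k$ and over all inputs satisfying the PE condition with ratio $\kappa$.

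(ii) Take the linear kernel, and suppose that $\operatorname{tr}R\le1/2$ and $\ln(\mu_j/\mu_{j+1})=o\big(\sqrt{\ln(1/\mu_j)}\big)$. For every $A\in(0,A_\kappa)$ there are a trace-class $Q$ satisfying (5) and independent inputs with $R\preceq\mathbb EH_k\preceq\kappa R$ such that
$$
\sup_k\mathbb E\operatorname{tr}(RP_k)=\infty .
$$

*Proof.* See Appendix C.

If $\operatorname{tr}R^s<\infty$ for all $s>0$, the two parts meet at $A_\kappa$. In general they determine the critical constant within a factor $\sqrt2$. Without the upper bound $\kappa R$, much more smoothness is needed.

**Theorem 4.4.** Take the linear kernel and $\operatorname{tr}R\le1/2$. Let $Qe_j=q_je_j$ with $q_1>0$ and $\sup_jq_j/\mu_j=\infty$. Then there are independent inputs with $\mathbb EH_k\succeq R$ such that $\sup_k\mathbb E\operatorname{tr}(RP_k)=\infty$.

*Proof.* See Appendix C.

For the linear kernel with $\mu_j=3^{-j}$, these results and their proofs give the following picture in the prediction norm. The positive entry in the last row comes from Theorem 4.2.

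| Inputs | Increment covariance | Stable for every stream | Some stream defeats every estimator |
|---|---|---|---|
| stationary and PE | trace class | always | never |
| PE with ratio $\kappa$ | $Q=\exp(-A\sqrt{\ln R^{-1}})$ | $A>A_\kappa$ | $0<A<A_\kappa$ |
| PE | $Q=R^p$ | $p>1$ | $0<p<1$ |

**Remark 4.3.** A weakly excited direction may receive all its excitation from rare inputs. Between two such inputs, an error in that direction can spread undetected to better excited directions. Each transfer multiplies the squared prediction error by up to the Kantorovich constant $(1+\kappa)^2/(4\kappa)$. The extremal chain of transfers is described by a damped oscillator, and $A_\kappa$ is its critical damping.

## V. Special case with independent and non-identically distributed online data streams

Let $K$ be continuous on a compact set $\mathscr X\subset\mathbb R^d$. Let $x_k$ be independent of $\mathcal F_{k-1}$, with law $\rho^{(k)}$. As in [4], suppose that
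$$
h^{-1}\sum_{i=k}^{k+h-1}\rho^{(i)}\ge\gamma\qquad\text{for all }k, \tag{6}
$$
where the measure $\gamma$ has full support. Then the PE condition holds with $R=\int K_x\otimes K_x\,d\gamma$.

**Corollary 5.1.** Let $\mathscr H_K$ be the Sobolev space of order $m>d/2$ on $[0,1]^d$, up to equivalence of norms. Let $\gamma$ be a multiple of Lebesgue measure with mass in $(0,1]$. Fix $B$, $\sigma$ and $h$. As $\delta\to0$, the minimax value of $\limsup_n\sup\mathbb E\|\hat f_n-f_n^\star\|_{L^2}^2$, with the supremum over data satisfying (6) and Assumptions 2.1–2.2, has the order
$$
\delta^{2/3}\ \ (m>d),\qquad \delta^{2/3}\ln(1/\delta)\ \ (m=d),\qquad \delta^{2m/(2m+d)}\ \ (m<d).
$$
Algorithm (3) attains it.

*Proof.* See Appendix D.

**Remark 5.1.** With a single window of length $N$, the usual balance of $\delta^2N^2$ against $N^{-2m/(2m+d)}$ gives $\delta^{2m/(3m+d)}$. This is polynomially larger for every $m$. For $m=d=1$ it is $\delta^{1/2}$, while the minimax order is $\delta^{2/3}\ln(1/\delta)$.

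The bursts of Section IV.3 cannot occur under (6). For tracking, a lower bound on measures is therefore strictly stronger than a lower bound on operators.

**Proposition 5.1.** Under (6), $\sup_k\mathbb E\operatorname{tr}(RP_k)<\infty$ for every trace-class $Q$.

*Proof.* See Appendix D.

## VI. Conclusions

The RKHS PE condition replaces stationarity for bounded targets, where it gives the minimax order. It also does so for random walks in the RKHS norm, where it gives the same stability criterion and first-order error. It does not for random walks in the prediction norm, where the threshold is described by (5).

We have not settled the borderline $A=A_\kappa$, or the exact critical constant for polynomially decaying eigenvalues. The instability results are proved for the linear kernel. Algorithm (3) needs $\delta$, and adaptation to an unknown $\delta$ remains to be studied.

## Appendix A. Proofs in Section IV.1

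Fix $j$ in block $l<L$. Write $\eta=\eta_l$, $r=1-\eta\ge1/2$ and
$$
g=\sqrt{\mu_j}\,e_j,\qquad \psi_k=\sqrt{\mu_j}\,\psi_{j,k},\qquad c_k=\psi_k(x_k),
$$
with $c_k=0$ for $k<0$. Then $\psi_{k+1}=r(\psi_k-c_kK_{x_k})+\eta g$. Also $\|g\|\le1$ and $|\langle f,g\rangle|\le\|f\|_R$ for all $f$.

**Lemma A.1.** Under the RKHS PE condition,
$$
Y_n:=\mathbb E\|\psi_n\|^2+\sum_{k<n}r^{2(n-k)}\mathbb Ec_k^2\le C_h\eta .
$$

*Proof.* We have $\|\psi_k-c_kK_{x_k}\|^2\le\|\psi_k\|^2-c_k^2$. Expanding $\|\psi_{k+1}-\eta g\|^2$ therefore gives
$$
\|\psi_{k+1}\|^2\le r^2(\|\psi_k\|^2-c_k^2)+2\eta\langle\psi_{k+1},g\rangle . \tag{A.1}
$$
Put $\Delta_k=h\eta+\sum_{i=k}^{k+h-1}|c_i|$. For $0\le k\le i\le k+h$, the recursion gives $\|\psi_i-r^{i-k}\psi_k\|\le\Delta_k$. Hence $r^h|\psi_k(x_i)|\le2\Delta_k$ for $k\le i<k+h$. Since $\psi_k$ is $\mathcal F_{k-1}$-measurable, PE yields
$$
r^{2h}\mathbb E\langle\psi_k,g\rangle^2\le\frac{r^{2h}}h\sum_{i=k}^{k+h-1}\mathbb E\psi_k(x_i)^2\le4\mathbb E\Delta_k^2 .
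$$
Thus $\|\langle\psi_{k+h},g\rangle\|_2\le3\|\Delta_k\|_2$. This also holds for $-h<k<0$, because $\psi_0=0$.

Take expectations in (A.1), multiply by $r^{2(n-1-k)}$ and sum over $k<n$. With the Cauchy–Schwarz inequality, we obtain
$$
Y_n\le6h\eta+6h4^h\eta\sum_{i<n}r^{2(n-i)}\|c_i\|_2\le6h\eta+6h4^h\sqrt{\eta Y_n}.
$$
Since $Y_n$ is finite, the claim follows. ∎

**Proof of Theorem 4.1(i).** Put $z_k=\sqrt{\mu_j}\theta_{j,k}+\langle\psi_k,f_k^\star\rangle$. The terms $c_kf_k^\star(x_k)$ cancel in its recursion, leaving
$$
z_{k+1}=rz_k+\eta\langle g,f_k^\star\rangle+rc_kv_k+\langle\psi_{k+1},w_k\rangle,\qquad z_0=0 .
$$
With $\bar f_n=\eta\sum_{k<n}r^{n-1-k}f_k^\star$, we get
$$
\sqrt{\mu_j}\big(\theta_{j,n}-\langle\bar f_n,e_j\rangle\big)=\sum_{k<n}r^{n-k}c_kv_k+\sum_{k<n}r^{n-1-k}\langle\psi_{k+1},w_k\rangle-\langle\psi_n,f_n^\star\rangle .
$$
The $c_kv_k$ are martingale differences. By Lemma A.1 and $\eta\ge\delta/B$, the right side has $L^2$ norm at most
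$$
C_h\sqrt\eta\,(\sigma+\delta/\eta+B)\le C_h\varsigma\sqrt\eta .
$$
Moreover, $\|\bar f_n-f_n^\star\|\le\delta/\eta+r^nB$, and $\bar f_n$ is the same for all $j$ in the block. So block $l$ contributes at most
$$
C_h\big(2^l\varsigma^2\eta_l+\mu_{2^l}\delta^2/\eta_l^2+\mu_{2^l}B^2e^{-2n\delta/B}\big)
$$
to the mean square error. The indices $j\ge2^L$ contribute at most $B^2\mu_{2^L}$. Sum over the blocks, using (2) and $\operatorname{tr}R\le1$. ∎

**Proof of Theorem 4.1(ii).** We use Assouad's method [14]. Define $\eta_l$ with $\varsigma=\sigma$, and let $L$ now be the first index with $\eta_L<\delta/B$. Put
$$
c_0=\frac1{5\sqrt\kappa},\qquad m_l=\min\{1/\eta_l,B/\delta\},\qquad \alpha_l=c_0\delta m_l\sqrt{\mu_{2^l}/2^l}.
$$
Let $\varphi$ equal $1$ on $(-\infty,2^{-1/3}]$, vanish on $[1,\infty)$, and be linear in between. Its slope is at most $5$ in absolute value. Let $\mathcal I$ be either $\{0,\dots,L-1\}$ or $\{L\}$. For signs $\epsilon_j$, define
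$$
f_k^\star=\sum_{l\in\mathcal I}\alpha_l\,\varphi\Big(\frac{n-k}{m_l}\Big)\sum_{2^{l-1}<j\le2^l}\frac{\epsilon_je_j}{\sqrt{\mu_j}} .
$$
Block $l$ has norm at most $c_0\delta m_l$. Within $\mathcal I$ we have $m_{l+1}\ge2^{1/3}m_l$, so $\|f_k^\star\|\le2c_0B$. For the same reason, as functions of a real variable $k$, the blocks vary on non-overlapping intervals. Hence $\|w_k\|\le5c_0\delta$, and Assumption 2.2 holds.

Since $\mathbb Ee_j(x_k)^2\le\kappa\mu_j$, changing one sign in block $l$ gives a Kullback–Leibler divergence of at most
$$
2\kappa m_l\alpha_l^2/\sigma^2=2\kappa c_0^2(m_l\eta_l)^3\le2/25 .
$$
By Pinsker's inequality, the total variation distance is at most $1/5$. Under uniformly random signs, every estimator therefore gets $\epsilon_j$ wrong with probability at least $2/5$, at a cost of at least $\alpha_l^2$. Its maximal risk is at least
$$
\frac15\sum_{l\in\mathcal I}2^l\alpha_l^2=\frac{c_0^2}5\sum_{l\in\mathcal I}\mu_{2^l}\delta^2m_l^2 .
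$$
By (2), the last sums for the two choices of $\mathcal I$ add up to the expression minimized in (1). One of them is at least $\mathcal E(\sigma)/2$. ∎

## Appendix B. Proofs in Section IV.2

We first record an upper and a lower estimate for (4). Both hold for each fixed input sequence. We also use the evident bound $P_{k+1}\preceq P_k+Q$.

**Lemma B.1.** Let $0<\varepsilon\le1$ and $\sigma_\varepsilon^2=\sigma^2+h^2\|Q\|/\varepsilon$. For every bounded operator $G$,
$$
P_{k+h}\preceq(I-G\bar H_k)P_k(I-G\bar H_k)^*+\sigma_\varepsilon^2G\bar H_kG^*+(1+\varepsilon)hQ .
$$

*Proof.* Freeze the inputs. Let $\vartheta\sim N(0,P_k)$ be independent of Gaussian increments and noises, and put $W_i=w_k+\dots+w_{i-1}$. Then $P_{k+h}$ is the covariance of $\vartheta+W_{k+h}$ given $y_i=(\vartheta+W_i)(x_i)+v_i$ for $k\le i<k+h$.

It is dominated by the error covariance of the estimator $G\sum_iy_iK_{x_i}$. That error is a sum of three independent terms,
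$$
(I-G\bar H_k)\vartheta\;-\;G\sum_iv_iK_{x_i}\;+\;\Big(W_{k+h}-G\sum_iW_i(x_i)K_{x_i}\Big).
$$
By Cauchy–Schwarz, $\sum_iW_i(x_i)K_{x_i}$ has covariance at most $\frac12h^2\|Q\|\bar H_k$. Apply $(a+b)^2\le(1+\varepsilon)a^2+2b^2/\varepsilon$ to the third term. ∎

The next lemma is the classical least-squares form of the filter. A *path* is a sequence with $u_0=0$ and $u_{k+1}=u_k+Q^{1/2}\omega_k$. Its *cost* is $\sum_{k<n}\|\omega_k\|^2$.

**Lemma B.2.** Let $M_k\succeq0$ be bounded, $X_0=0$, and $X_{k+1}=(I+X_kM_k)^{-1}X_k+Q$. Then
$$
\langle g,X_ng\rangle=\sup_{\text{paths}}\Big\{2\langle g,u_n\rangle-\sum_{k<n}\big(\|\omega_k\|^2+\langle u_k,M_ku_k\rangle\big)\Big\}.
$$
For $M_k=H_k/\sigma^2$ we have $X_n=P_n$.

*Proof.* Write the sum as $\langle\omega,\mathcal A_n\omega\rangle$ and write $u_n=\mathcal B_n\omega$. The supremum equals $\langle g,\mathcal B_n\mathcal A_n^{-1}\mathcal B_n^*g\rangle$. We have
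$$
\mathcal A_{n+1}=(\mathcal A_n+\mathcal B_n^*M_n\mathcal B_n)\oplus I,\qquad \mathcal B_{n+1}=(\mathcal B_n,Q^{1/2}).
$$
The Woodbury identity shows that $\mathcal B_n\mathcal A_n^{-1}\mathcal B_n^*$ obeys the recursion for $X_n$. Its rank-one case gives (4). ∎

**Proof of Theorem 4.2(i).** Put $a=\sigma+4h\tau$ and $\varepsilon=h\tau/a\le1/4$. Note that $\operatorname{tr}Q\le\operatorname{tr}\Pi^2\le\tau^2$. We prove by induction over multiples $k$ of $h$ that
$$
\bar P_k:=\mathbb EP_k\preceq a\Pi+(1+\varepsilon)hQ . \tag{B.1}
$$
Let $D_k=\sigma_\varepsilon^2+h\operatorname{tr}P_k$, and take $G=P_k/D_k$ in Lemma B.1. Since $\bar H_kP_k\bar H_k\preceq h\|P_k\|\bar H_k$,
$$
P_{k+h}\preceq P_k-P_k\bar H_kP_k/D_k+(1+\varepsilon)hQ .
$$
Condition on $\mathcal F_{k-1}$ and use PE. Cauchy–Schwarz gives $\mathbb E[\|P_kg\|_R^2/D_k]\ge\|\bar P_kg\|_R^2/\mathbb ED_k$ for every $g$. By (B.1) and $\sigma=a(1-4\varepsilon)$,
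$$
\mathbb ED_k\le a^2\big((1-4\varepsilon)^2+2\varepsilon+2\varepsilon^2\big)\le a^2/(1+\varepsilon).
$$
With $M=(1+\varepsilon)hR/a^2$, it follows that
$$
\bar P_{k+h}\preceq\bar P_k-\bar P_kM\bar P_k+(1+\varepsilon)hQ .
$$
Put $Z_k=M^{1/2}\bar P_kM^{1/2}$ and $Y=aM^{1/2}\Pi M^{1/2}$. Then $Y^2=(1+\varepsilon)hM^{1/2}QM^{1/2}$. As $M^{1/2}$ has dense range, (B.1) is equivalent to $Z_k\preceq Y+Y^2$.

The function $\chi(z)=z/(1+z)$ is operator monotone on $[0,\infty)$. It satisfies $z-z^2\le\chi(z)$ and $\chi(z+z^2)\le z$. Thus
$$
Z_{k+h}\preceq Z_k-Z_k^2+Y^2\preceq\chi(Y+Y^2)+Y^2\preceq Y+Y^2 .
$$
This completes the induction. Intermediate instants add at most $hQ$. Taking traces gives the second bound. ∎

**Proof of Theorem 4.2(ii).** Let $X_n$ be as in Lemma B.2, with $M_k=M:=\kappa R/\sigma^2$. The expectation of a supremum dominates the supremum of the expectations, so $\mathbb EP_n\succeq X_n$.

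The operators $Z_n=M^{1/2}X_nM^{1/2}$ satisfy $Z_{n+1}=\chi(Z_n)+\tilde Q$, where $\tilde Q=M^{1/2}QM^{1/2}$. Hence $X_n$ increases. If its trace is unbounded, we are done. Otherwise it converges in trace norm to some $X$.

In that case $Z=M^{1/2}XM^{1/2}$ satisfies $\tilde Q=Z^2(I+Z)^{-1}$, so $\tilde Q^{1/2}\preceq Z$. Consequently $\tilde Q^{1/2}=M^{1/2}YM^{1/2}$ for some $0\preceq Y\preceq X$. Squaring gives $YMY=Q$. Thus $Y=\sigma\Pi/\sqrt\kappa$, which proves (ii).

The last assertion follows because PE with ratio $\kappa$ implies $\mathbb EH_k\preceq h\kappa R$. ∎

## Appendix C. Proofs in Section IV.3

Throughout this appendix, $\Lambda=(1+\kappa)^2/(4\kappa)$ and $\Gamma=\ln\Lambda$, so that $A_\kappa^2=8\Gamma$. We use Lemma B.1 with $\varepsilon=1$.

**Proof of Proposition 4.1.** Take $G=I/h$ in Lemma B.1. Since $(I-\bar H_k/h)^2\preceq I-\bar H_k/h$, PE gives
$$
\mathbb E\operatorname{tr}P_{k+h}\le\mathbb E\operatorname{tr}P_k-\mathbb E\operatorname{tr}(RP_k)+\sigma_1^2+2h\operatorname{tr}Q .
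$$
Summing over multiples of $h$, and using $P_{k+1}\preceq P_k+Q$ in between, bounds the averages.

By Lemma B.2, $P_{k+1}$ dominates the solution started from zero at instant $1$. For stationary inputs that solution has the law of $P_k$. So $\mathbb E\operatorname{tr}(RP_k)$ is nondecreasing with bounded averages, and is therefore bounded. ∎

The next lemma is a form of the Kantorovich inequality.

**Lemma C.1.** Let $R\preceq T\preceq\kappa R$. Let $F$ be a finite-rank spectral projection of $R$. Let $Z$ be the inverse of $FTF$ on the range of $F$, extended by zero. If $Fg=0$, then $\|ZTg\|_R^2\le(\Lambda-1)\|g\|_R^2$.

*Proof.* Write $T=R^{1/2}VR^{1/2}$ with $I\preceq V\preceq\kappa I$, and put $z=R^{1/2}(g-ZTg)$. Since $FT(g-ZTg)=0$, we have $FVz=0$. Therefore $\langle z,Vz\rangle\le\|g\|_R\|Vz\|$. Also, $(V-I)(\kappa I-V)\succeq0$ gives
$$
2\sqrt\kappa\,\|z\|\|Vz\|\le\|Vz\|^2+\kappa\|z\|^2\le(1+\kappa)\langle z,Vz\rangle .
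$$
Hence $\|z\|^2\le\Lambda\|g\|_R^2$. Finally, $\|z\|^2=\|g\|_R^2+\|ZTg\|_R^2$. ∎

**Proof of Theorem 4.3(i).** If $s=1$, put $\theta=0$. Otherwise choose $0<\theta<\sqrt{1-s}$ with $A^2>8(2-\theta)\Gamma$. Put $b=A/4$ and $c=A/(4-2\theta)$. Then
$$
2b+(2-\theta)c=A,\qquad \Lambda e^{-bc}<1 . \tag{C.1}
$$
For $t\ge0$, let $J_t$ be the spectral projection of $R$ on $(0,e^{-t^2}]$. Thus $J_0=I$, and (5) reads $\operatorname{tr}(J_tQ)\le Ce^{-At}$. Fix a horizon $n$ and define
$$
S(t)=\max_{k\le n,\ h\mid k}\mathbb E\operatorname{tr}(RJ_tP_k),\qquad S^*=1+\sup_{t\ge0}e^{ct}S(t).
$$
Since $S(t)\le ne^{-t^2}\operatorname{tr}Q$, the number $S^*$ is finite. We bound it independently of $n$ and of the inputs.

*Step 1: one spectral band.* Fix $t$, and put
$$
\lambda=e^{-(t+b)^2},\qquad J=J_{t+b},\qquad F=I-J,\qquad W=R(J_t-J).
$$
Let $k\le n$ be a multiple of $h$, and define $Z$ from $T_k$ as in Lemma C.1. Then
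$$
ZWZ\preceq Z\preceq I/\lambda,\qquad ZT_k=F+ZT_kJ,\qquad \operatorname{tr}(ZT_k)=\operatorname{rank}F\le C\lambda^{-s}.
$$
Take $G=\eta Z/h$ in Lemma B.1, with $0<\eta\le1$, and take the trace against $W$. The part linear in $\eta$ has conditional expectation
$$
-2\eta\operatorname{tr}(WP_k)-2\eta\operatorname{tr}(WZT_kJP_k)\le-\eta\operatorname{tr}(WP_k)+\eta(\Lambda-1)\operatorname{tr}(RJP_k).
$$
Here we applied Cauchy–Schwarz to the Hilbert–Schmidt operators $W^{1/2}P_k^{1/2}$ and $W^{1/2}ZT_kJP_k^{1/2}$, and then Lemma C.1.

*Step 2: the quadratic part.* We have $\bar H_kP_k\bar H_k\preceq h\sum_iH_iP_kH_i$. So the part quadratic in $\eta$ has expectation at most $\eta^2\mathcal N_k$, where
$$
\mathcal N_k=\frac1h\sum_{i=k}^{k+h-1}\mathbb E\Big[\langle K_{x_i},ZK_{x_i}\rangle\big(\sigma_1^2+\langle K_{x_i},P_kK_{x_i}\rangle\big)\Big].
$$
Splitting $K_x$ by the projection $J_{\theta t}$ gives
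$$
\langle K_x,P_kK_x\rangle\le2e^{\theta^2t^2}\operatorname{tr}(RP_k)+2\langle J_{\theta t}K_x,P_kJ_{\theta t}K_x\rangle .
$$
For $\sigma_1^2$ and the first term, condition on $\mathcal F_{k-1}$ and use the bound on $\operatorname{tr}(ZT_k)$. For the second term, use $Z\preceq I/\lambda$ and $T_k\preceq\kappa R$. By the choice of $\theta$,
$$
\lambda\mathcal N_k\le C\lambda^{1-s}\big(\sigma_1^2+2e^{\theta^2t^2}S(0)\big)+2\kappa S(\theta t)\le CS^*e^{-c\theta t}.
$$

*Step 3: closing the estimate.* Let $p_k=\mathbb E\operatorname{tr}(WP_k)$. Since $\operatorname{tr}(WQ)\le Ce^{-t^2-At}$, Steps 1 and 2 give
$$
p_{k+h}\le(1-\eta)p_k+\eta(\Lambda-1)S(t+b)+C\eta^2S^*e^{(t+b)^2-c\theta t}+Ce^{-t^2-At}.
$$
Iterate from $p_0=0$ and use $RJ_t=W+RJ$. This yields
$$
S(t)\le\Lambda S(t+b)+C\eta S^*e^{(t+b)^2-c\theta t}+C\eta^{-1}e^{-t^2-At}.
$$
Choose $\eta=(S^*)^{-1/2}e^{-t^2-(A-c)t}\le1$. By (C.1), each of the last two terms is at most $C\sqrt{S^*}e^{-ct}$. Hence
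$$
S^*\le1+\Lambda e^{-bc}S^*+C\sqrt{S^*}.
$$
Since $\Lambda e^{-bc}<1$, this bounds $S^*$ and thus $S(0)$. Intermediate instants add at most $h\operatorname{tr}Q$. ∎

Both counterexamples hide a path from the data. For a strictly positive operator $\Sigma$, put
$$
\pi(\Sigma,u)=\|\Sigma u\|^2/\langle u,\Sigma u\rangle,\qquad \pi(\Sigma,0)=0 .
$$

**Lemma C.2.** Take the linear kernel. Let $u_0,\dots,u_n$ be a path of cost $\mathcal C>0$. Let the $\Sigma_k$ be strictly positive, with $\operatorname{tr}\Sigma_k\le1$ and $\sum_{k<n}\pi(\Sigma_k,u_k)\le1/2$. Then there are independent inputs with $\mathbb EH_k=\Sigma_k$ such that
$$
\mathbb E\operatorname{tr}(RP_n)\ge\|u_n\|_R^2/(2\mathcal C).
$$
The same bound holds at the end of these $n$ steps if other inputs precede them.

*Proof.* Put $\zeta=\Sigma_ku_k/\langle u_k,\Sigma_ku_k\rangle^{1/2}$, or $\zeta=0$ if $u_k=0$. The operator $\Sigma_k-\zeta\otimes\zeta$ is positive by Cauchy–Schwarz, and it annihilates $u_k$.

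Give each vector of an orthonormal eigenbasis of this operator a probability equal to its eigenvalue. Give $\zeta/\|\zeta\|$ the probability $\|\zeta\|^2=\pi(\Sigma_k,u_k)$, and give $0$ the remaining mass. This law has $\mathbb EH_k=\Sigma_k$.

With probability at least $1/2$, we have $\langle u_k,x_k\rangle=0$ for all $k<n$. On that event, Lemma B.2 applied to multiples of the path gives $P_n\succeq u_n\otimes u_n/\mathcal C$. If other inputs come first, extend the path backwards by zero. ∎

By concatenation, it suffices to construct such finite episodes with $\|u_n\|_R^2/\mathcal C\to\infty$.

**Proof of Theorem 4.3(ii).** Fix $a\in(A,A_\kappa)$. For each integer $i$, select one index $j$ with $\ln(1/\mu_j)\in[i,i+1)$, if there is one. Let $Q$ be diagonal, with eigenvalue $\exp(-a\sqrt{\ln(1/\mu_j)})$ at the selected indices and zero elsewhere. Then $Q$ is of trace class and satisfies (5).

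*Step 1: a profile.* Let $U$ solve
$$
U''+aU'+2\Gamma U=0,\qquad U(0)=1,\qquad U'(0)=0 .
$$
Because $a^2<8\Gamma$, it has a first zero $t_*$. From $(e^{at}U')'=-2\Gamma e^{at}U$, we get $U'<0$ on $(0,t_*]$.

Put $x(t)=2\int_0^tU$. Integrating the equation gives $-U'=\Gamma x-a+aU$, so $\Gamma x(t_*)>a$. Choose $x_1<x(t_*)$ with $\Gamma x_1>a$. As a function of $x$, the quantity $U^2$ has derivative $U'$. For small $\varepsilon>0$, the function $\beta=U^2-\varepsilon x$ is therefore positive and $C^1$ on $[0,x_1]$, with
$$
\beta(0)=1,\qquad -\beta'(x)\ge\max\big\{\varepsilon,\ \Gamma x-a+a\sqrt{\beta(x)}\big\}. \tag{C.2}
$$

*Step 2: the path.* Let $N$ be large and $m=\lfloor x_1N\rfloor$. By the assumption on the gaps, there are selected eigenvalues $\nu_l=e^{-b_l}$ with
$$
b_l=N^2\beta(l/N)+o(N),\qquad 0\le l\le m,
$$
uniformly in $l$. By (C.2), $\nu_0<\dots<\nu_m$ and
$$
b_{l-1}-b_l\ge\Gamma l-aN+a\sqrt{b_l}-o(N). \tag{C.3}
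$$
This also holds for $l=0$ if we set $b_{-1}=b_0$ and $\nu_{-1}=\nu_0$.

Put $S_l=e^{\Gamma l-aN}$ for $l\ge0$, and $S_{-1}=0$. The path has phases $l=0,\dots,m$. Phase $l$ lasts $n_l=\lceil1/(N^2\nu_{l-1})\rceil$ steps. During it, the coordinate belonging to $\nu_l$ grows linearly from $0$ to $\sqrt{(S_l-S_{l-1})/\nu_l}$, and the other coordinates stay fixed. By (C.3), the cost is at most
$$
\sum_{l=0}^m\frac{S_le^{a\sqrt{b_l}}}{\nu_ln_l}\le N^2\sum_{l=0}^m\exp\big(\Gamma l-aN+a\sqrt{b_l}-b_{l-1}+b_l\big)\le e^{o(N)} .
$$
At the end, $\|u_n\|_R^2=S_m\ge\Lambda^{-1}e^{(\Gamma x_1-a)N}$. Hence $\|u_n\|_R^2/\mathcal C\to\infty$.

*Step 3: the inputs.* In phase $0$ take $\Sigma=R$, so that $\pi\le\nu_0$. In phase $l\ge1$, let $u$ be the current point of the path. Put $z=R^{1/2}u$, and let $z'$ be its component along the eigenvectors of $\nu_0,\dots,\nu_{l-1}$. Then
$$
\|z\|^2\le S_l=\Lambda\|z'\|^2 .
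$$
Put $\xi=\frac{1+\kappa}2z'-z$, which is nonzero. Expanding gives
$$
(\kappa-1)\langle\xi,z\rangle-\|\xi\|^2=\kappa\big(\Lambda\|z'\|^2-\|z\|^2\big)\ge0 .
$$
So $V=I+\xi\otimes\xi/\langle\xi,z\rangle$ satisfies $I\preceq V\preceq\kappa I$ and $Vz=\frac{1+\kappa}2z'$. Take $\Sigma=R^{1/2}VR^{1/2}$. Then $R\preceq\Sigma\preceq\kappa R$, and for large $N$,
$$
\operatorname{tr}\Sigma\le\tfrac12+\kappa\nu_m\le1,\qquad
\pi(\Sigma,u)=\frac{1+\kappa}2\,\frac{\|z'\|_R^2}{\|z'\|^2}\le\kappa\nu_{l-1}.
$$
The sum of all the $\pi$ is at most $\kappa(m+1)(N^{-2}+\nu_m)$. This tends to zero, because $m=O(N)$ and $b_m\asymp N^2$. Lemma C.2 completes the proof. ∎

**Proof of Theorem 4.4.** Choose $j$ with $\varrho=\sqrt{q_j/\mu_j}$ large. In a first phase, move the path linearly from $0$ to $\varrho e_j$ in $\lfloor1/(4\mu_j)\rfloor$ steps, with $\Sigma=R$. The cost is bounded, and the $\pi$ sum to at most $1/4$.

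In a second phase, move linearly to $\varrho e_j+\sqrt\varrho\,e_1$ in $\lfloor\varrho/8\rfloor$ steps. The cost is again bounded. Along this phase, for large $\varrho$,
$$
\|u\|_R^2\le q_j+\mu_1\varrho\le\varrho .
$$
Put
$$
\xi=\frac{2\|u\|_R^2}{\varrho}e_j-Ru,\qquad \Sigma=R+\frac{\xi\otimes\xi}{\|u\|_R^2}.
$$
Since $\langle\xi,u\rangle=\|u\|_R^2$, we have $\Sigma u=2\|u\|_R^2e_j/\varrho$. Hence $\pi(\Sigma,u)=2\|u\|_R^2/\varrho^2\le2/\varrho$, and these terms sum to at most $1/4$.

Also $\operatorname{tr}\Sigma\le\frac12+\mu_1+4/\varrho\le1$ for large $\varrho$, because $\mu_1<1/2$. The final point has $\|u\|_R^2\ge\mu_1\varrho$. Let $\varrho\to\infty$ and apply Lemma C.2. ∎

## Appendix D. Proofs in Section V

**Proof of Corollary 5.1.** The approximation numbers of the Sobolev embedding give $\mu_j\asymp j^{-2m/d}$ [15]. The sum in (1) therefore has order $1$, $L$ or $2^{2L(1-m/d)/3}$, according as $m>d$, $m=d$ or $m<d$. The last term has order $2^{-2mL/d}$. Minimizing over $L$ gives the three stated orders.

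Theorem 4.1(i) gives the upper bound. Theorem 4.1(ii), applied to i.i.d. uniform inputs, gives the lower bound. ∎

**Proof of Proposition 5.1.** Since $P_k$ depends only on the inputs, we may take the Gaussian increments and noises independent of them. It then suffices to exhibit one randomized estimator with bounded error at the multiples of $h$.

In the $b$-th window, choose an instant $i$ uniformly at random. The law $\bar\rho$ of $x_i$ dominates $\gamma$. Put $\xi_b=K_{x_i}$ with probability $(d\gamma/d\bar\rho)(x_i)$, and $\xi_b=0$ otherwise. The $\xi_b$ are i.i.d., with $\mathbb E[\xi_b\otimes\xi_b]=R$. Define
$$
g_0=0,\qquad g_{b+1}=g_b-(g_b(x_i)-y_i)\xi_b .
$$
The error $d_b=g_b-f_{bh}^\star$ satisfies
$$
d_{b+1}=(I-\xi_b\otimes\xi_b)d_b+\big(v_i+(f_i^\star-f_{bh}^\star)(x_i)\big)\xi_b-(f_{bh+h}^\star-f_{bh}^\star).
$$
Its covariance therefore obeys $\Sigma_{b+1}\preceq\mathcal L\Sigma_b+D$, where
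$$
\mathcal LX=\mathbb E\big[(I-\xi_0\otimes\xi_0)X(I-\xi_0\otimes\xi_0)\big],\qquad D=(\sigma^2+2h\|Q\|)R+2hQ .
$$
The map $\mathcal L$ preserves the operator order, and $\operatorname{tr}(RX)\le\operatorname{tr}X-\operatorname{tr}\mathcal LX$ for positive trace-class $X$. By telescoping,
$$
\operatorname{tr}(R\Sigma_b)\le\sum_{i<b}\operatorname{tr}(R\,\mathcal L^iD)\le\operatorname{tr}D<\infty .\qquad∎
$$

## References

[1] P. Tarrès and Y. Yao, "Online learning as stochastic approximation of regularization paths: Optimality and almost-sure convergence," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[2] S. Smale and D.-X. Zhou, "Online learning with Markov sampling," *Anal. Appl.*, vol. 7, 2009.

[3] A. Giaretta, M. Bisiacco and G. Pillonetto, "Kernel-based function learning in dynamic and non stationary environments," arXiv:2310.02767.

[4] Y. Chen, T. Li and X. Zhang, "Online regularized statistical learning in reproducing kernel Hilbert space with non-stationary data," arXiv:2404.03211.

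[5] S. Van Vaerenbergh, M. Lázaro-Gredilla and I. Santamaría, "Kernel recursive least-squares tracker for time-varying regression," *IEEE Trans. Neural Netw. Learn. Syst.*, vol. 23, 2012.

[6] I. Bogunovic, J. Scarlett and V. Cevher, "Time-varying Gaussian process bandit optimization," in *Proc. AISTATS*, 2016.

[7] A. Raj, P. Gaillard and C. Saad, "Non-stationary online regression," arXiv:2011.06957.

[8] T. Brock and T. Nagler, "Fast rates for nonstationary weighted risk minimization," arXiv:2602.05742.

[9] L. Guo, "Estimating time-varying parameters by the Kalman filter based algorithm: Stability and convergence," *IEEE Trans. Autom. Control*, vol. 35, 1990.

[10] L. Guo and L. Ljung, "Performance analysis of general tracking algorithms," *IEEE Trans. Autom. Control*, vol. 40, 1995.

[11] R. Ravikanth and S. P. Meyn, "Bounds on achievable performance in the identification and adaptive control of time-varying systems," *IEEE Trans. Autom. Control*, vol. 44, 1999.

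[12] Y. Deshpande, L. Mackey, V. Syrgkanis and M. Taddy, "Accurate inference for adaptive linear models," in *Proc. ICML*, 2018.

[13] Y. Lin, "Tensor product space ANOVA models," *Ann. Statist.*, vol. 28, 2000.

[14] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.

[15] D. E. Edmunds and H. Triebel, *Function Spaces, Entropy Numbers, Differential Operators*. Cambridge University Press, 1996.
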